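\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}^{c}_{ad}}
\newcommand{\Ud}{\mathcal{U}^{d,i}_{ad}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Linear Quadratic Recursive Mean Field Games\\ with Non-convex Control Sets and Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the linear-quadratic game of Zhang and Li, in which $N$ identical agents with forward-backward states use open-loop controls to track the population average. For an arbitrary nonempty closed control set, we obtain decentralized strategies against which a coalition of $k$ fully informed agents gains at most $O(N^{-1/2}+k/N)$ per member. In an example with a binary control in the diffusion, no decentralized profile achieves a better order, for any $k$. For a convex control set, the strategies of Zhang and Li form a strong $O(1/N)$-Nash equilibrium, with an explicit bound that is attained in an example. Against a single deviating agent, the order $1/N$ also holds without convexity if the diffusion is uncontrolled or the backward state carries no cost.
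\end{abstract}

\section{Introduction}

In a large-population system, many small agents interact through the average of their states. An agent can seldom observe the whole population, so one looks for decentralized strategies, which use only the agent's own noise. Mean-field game theory \cite{HMC,LL} derives such strategies from a limiting one-agent problem. Their quality in the game with $N$ agents is measured by the amount $\epsilon$ that can be saved by deviating from them.

When the agents have recursive utilities \cite{DE}, their states include the solution of a backward stochastic differential equation (BSDE, see \cite{PP}). Linear-quadratic (LQ) mean-field games with backward or forward-backward states are studied in \cite{HWX,SS}. The limiting problem with more general convex costs is solved in \cite{Hz} under a monotonicity condition. Convex control constraints are treated for forward systems by Hu, Huang and Li \cite{HHL} and by Hu, Huang and Nie \cite{HHN}.

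The work closest to ours is that of Zhang and Li \cite{ZL}, who consider forward-backward states and a closed \emph{convex} control set. Their main theorem states that the strategies given by a consistency system with a projection operator form an $\epsilon$-Nash equilibrium. The proof gives $\epsilon=O(N^{-1/2})$, for one agent deviating to another decentralized control.

Three questions remain. The first is whether convexity is needed, since it excludes on-off decisions, integer positions and sparsity constraints. For forward systems, relaxed controls give mean-field equilibria without convexity \cite{La}, but this does not provide a rate.

The second question is the true order of $\epsilon$. Huang and Yang \cite{HY} obtain $O(1/N)$ for unconstrained forward LQ games with feedback strategies; see \cite{BHK} for a finite-state result. Lower bounds for mean-field policies in finite-state, discrete-time games are given in \cite{YGH}.

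The third question concerns joint deviations, in the sense of Aumann's strong equilibrium \cite{Au}. Cohen \cite{C1,C2} studies them in an unconstrained forward tracking game. When the target is the population mean, the state cost is convex and the noise is nondegenerate, he shows that no coalition profits in the continuum and that $N^{-2}$ is the critical scale of the gains in the finite game. His deviations start from an exact decentralized equilibrium, and the members of a coalition share neither observations nor randomness.

We address these questions for the model of \cite{ZL}, allowing the deviating agents to observe all the noises. Write $\epsilon_k$ for the largest average gain of a coalition of $k$ agents.

(1) For every nonempty closed control set, there are decentralized strategies with $\epsilon_k=O(N^{-1/2}+k/N)$. The case $k=1$ removes convexity from the theorem of \cite{ZL} with no loss in the rate.

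(2) This order is optimal. In one fixed model, \emph{every} decentralized profile has $\epsilon_k\ge c(N^{-1/2}+k/N)$ for all $k$ and all large $N$.

(3) For a convex control set, the strategies of \cite{ZL} satisfy $\max_k\epsilon_k=O(1/N)$. In a scalar example our bound is an equality for all $k$ and $N$, and even centralized profiles cannot make $\max_k\epsilon_k$ of smaller order.

(4) Without convexity, one still has $\epsilon_1=O(1/N)$ if the diffusion is uncontrolled or the backward state carries no cost. So the order $N^{-1/2}$ can be forced only when non-convexity, a controlled diffusion and a recursive cost are present together.

A non-convex set has no Lipschitz projection, so the monotonicity method of \cite{HHL,ZL} is not available. We proceed as follows.

\textit{Step 1}: Remove the coupling from the dynamics, and replace the consistency system by the minimization of a variance-type cost. This is the variational approach to potential mean-field games, which goes back to \cite{LL}.

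\textit{Step 2}: Show that observing the other noises does not lower the value of this problem (Theorem \ref{th:value}).

\textit{Step 3}: Estimate the gain of a coalition. This has three parts.

\textit{Step 3-1}: Express the coalition's cost exactly through one-agent costs (Lemmas \ref{le:identity} and \ref{le:gain}).

\textit{Step 3-2}: Obtain quadratic growth of the one-agent cost, from convexity or from fast switching (Lemma \ref{le:growth}).

\textit{Step 3-3}: For the lower bound, build a model in which agents can randomize at no cost, and correlate this randomization with the fluctuation of the population (Lemma \ref{le:example}).

Section \ref{sec:pre} formulates the game and the limiting problem. Section \ref{sec:main} states and proves the upper and lower bounds. Appendix \ref{app:value} contains the proof of Theorem \ref{th:value}, and Appendix \ref{app:example} the one-agent analysis of the non-convex example.

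\section{Preliminaries}\label{sec:pre}

Fix $T>0$ and $N\ge2$. Let $W=(W^1,\dots,W^N)$ be a standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$. The augmented filtrations of $W$ and $W^i$ are $\mathbb F=\{\cF_t\}$ and $\mathbb F^i=\{\cF^i_t\}$. We write $L^2_{\mathbb F}(0,T;\Gamma)$ for the square-integrable, $\mathbb F$-progressively measurable processes with values in $\Gamma$. The superscript $(N)$ denotes the average over all agents, and $r_+=\max(r,0)$.

The state of agent $i$ satisfies
\begin{equation}\label{state}
\left\{
\begin{aligned}
\dd x^i_t&=\big(A_tx^i_t+B_tu^i_t+F_tx^{(N)}_t+b_t\big)\dd t+\big(D_tu^i_t+\sigma_t\big)\dd W^i_t,\\
\dd y^i_t&=-\big(M_tx^i_t+U_ty^i_t+H_tx^{(N)}_t+V_ty^{(N)}_t+K_tu^i_t+f_t\big)\dd t+\textstyle\sum_{j=1}^N z^{ij}_t\dd W^j_t,\\
x^i_0&=x\in\R^n,\qquad y^i_T=\Phi x^i_T .
\end{aligned}
\right.
\end{equation}
This is the system of \cite{ZL}, with the martingale part of $y^i$ written against all the noises, as the coupling requires.

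Let $\Gamma\subset\R^m$ be nonempty and closed. The centralized and decentralized admissible controls are
\[
\Uc=L^2_{\mathbb F}(0,T;\Gamma),\qquad \Ud=L^2_{\mathbb F^i}(0,T;\Gamma).
\]
A \emph{profile} is an element $u=(u^1,\dots,u^N)$ of $(\Uc)^N$. It is \emph{decentralized} if $u^i\in\Ud$ for every $i$. The cost of agent $i$ is
\begin{equation}\label{cost}
\cJ_i(u)=\frac12\E\Big[\int_0^T\!\Big(\big|Q_t^{\frac12}(x^i_t-x^{(N)}_t)\big|^2+\big|L_t^{\frac12}(y^i_t-y^{(N)}_t)\big|^2+\big|R_t^{\frac12}u^i_t\big|^2\Big)\dd t+\big|G^{\frac12}(x^i_T-x^{(N)}_T)\big|^2\Big].
\end{equation}
The data are deterministic, do not depend on $N$, and satisfy the following conditions throughout.
\begin{description}
\item[(A1)] $A,F,M,U,H,V\in L^\infty(0,T;\R^{n\times n})$, $B,D,K\in L^\infty(0,T;\R^{n\times m})$, $b,\sigma,f\in L^\infty(0,T;\R^n)$ and $\Phi\in\R^{n\times n}$.
\item[(A2)] $Q,L,R$ are bounded, measurable and symmetric, and $G$ is symmetric. Moreover $Q,L,G\ge0$, and $R\ge r_0I$ for some $r_0>0$.
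\end{description}
System \eqref{state} is a linear SDE followed by a linear BSDE in $\R^{nN}$, so it has a unique square-integrable solution for every profile \cite{PP}.

\medskip
\textbf{Problem (CC).} Find a decentralized profile from which no agent, and no group of agents, can gain much by changing to controls in $\Uc$.
\medskip

We first remove the coupling. For $v\in L^2_{\mathbb F}(0,T;\R^m)$, let $(\xi,\eta)$ be the state of agent $i$ under the control $v$ when $F=H=V=0$. With $\dot\Pi_t=\Pi_tU_t$ and $\Pi_0=I$, this means
\begin{equation}\label{aux}
\left\{
\begin{aligned}
\dd\xi_t&=(A_t\xi_t+B_tv_t+b_t)\dd t+(D_tv_t+\sigma_t)\dd W^i_t,\qquad \xi_0=x,\\
\eta_t&=\E[\Xi_t\mid\cF_t],\qquad
\Xi_t=\Pi_t^{-1}\Big(\Pi_T\Phi\xi_T+\int_t^T\Pi_s(M_s\xi_s+K_sv_s+f_s)\dd s\Big).
\end{aligned}
\right.
\end{equation}
Let $\mathbb H=L^2(0,T;\R^n)\times L^2(0,T;\R^n)\times\R^n$, with norm $|\cdot|$. The norm and inner product of $L^2(\Omega;\mathbb H)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put
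\[
X^i(v)=\big(Q^{\frac12}\xi,\ L^{\frac12}\eta,\ G^{\frac12}\xi_T\big),\qquad \|v\|_R^2=\E\int_0^T|R_t^{\frac12}v_t|^2\dd t .
\]
The map $X^i$ is affine, and $X^i(v)$ is $\cF^i_T$-measurable when $v\in\Ud$. By \eqref{aux}, It\^o's isometry and Gronwall's inequality, there is $\lambda>0$, independent of $N$ and $i$, such that
\begin{equation}\label{lambda}
\lambda\|X^i(v)-X^i(v')\|^2\le\|v-v'\|_R^2\qquad\text{for all }v,v'\in L^2_{\mathbb F}(0,T;\R^m).
\end{equation}
We fix any such $\lambda$.

Given a profile $u$, let $(\xi^i,\eta^i)$ correspond to $u^i$. The pair $(x^i-\xi^i,y^i-\eta^i)$ solves a linear system whose data do not depend on $i$, so it is the same for all agents. It therefore cancels in \eqref{cost}:
\begin{equation}\label{reduced}
\cJ_i(u)=\frac12\Big\|X^i(u^i)-\frac1N\sum_{j=1}^NX^j(u^j)\Big\|^2+\frac12\|u^i\|_R^2 .
\end{equation}
For a target $\phi\in L^2(\Omega;\mathbb H)$, define the limiting costs
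\[
J_i(v;\phi)=\tfrac12\|X^i(v)-\phi\|^2+\tfrac12\|v\|_R^2,\qquad \Psi_i(v)=J_i\big(v;\E X^i(v)\big).
\]
If $\phi$ is deterministic, then
\begin{equation}\label{variance}
J_i(v;\phi)=\Psi_i(v)+\tfrac12|\E X^i(v)-\phi|^2 .
\end{equation}

\textbf{Problem (LCC).} Minimize $\Psi_i$ over $\Ud$.
\medskip

The value $\Psi^*\in[0,\infty)$ of this problem depends on neither $i$ nor $N$. A decentralized profile $\bar u$ is called \emph{$\delta$-optimal} if each $\bar u^i$ is the same functional of $W^i$ and $\Psi_i(\bar u^i)\le\Psi^*+\delta$. Such profiles exist for every $\delta>0$. For a $\delta$-optimal profile we write
\[
\bar\phi=\E X^i(\bar u^i),\qquad e^i=X^i(\bar u^i)-\bar\phi,\qquad \nu=\|e^i\|^2 .
\]
The $e^i$ are independent and centered, so
\begin{equation}\label{basic}
\nu\le2(\Psi^*+\delta),\qquad \cJ_i(\bar u)=\Psi_i(\bar u^i)-\frac{\nu}{2N}\le\Psi^*+\delta .
\end{equation}

\begin{remark}\label{re:ZL}
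If $\Gamma$ is convex, there is a unique $0$-optimal profile, since $\Psi_i$ is continuous and strongly convex. It is the profile of \cite{ZL}. Indeed, when the averages in \eqref{state} are frozen at deterministic functions, the state differs from $(\xi,\eta)$ by a deterministic function that does not depend on the control. Hence the limiting cost of \cite{ZL} is $J_i(\cdot;\phi)$ for some $\phi\in\mathbb H$. The strategy $u^{i,*}$ of \cite{ZL} minimizes this cost, and the consistency condition gives $\phi=\E X^i(u^{i,*})$. By \eqref{variance}, $J_i(\cdot;\phi)$ and $\Psi_i$ have the same gradient at $u^{i,*}$. So $u^{i,*}$ minimizes the convex functional $\Psi_i$.
\end{remark}

A \emph{step control} is a process of the form
\begin{equation}\label{step}
v_t=a_l(\Delta_1W,\dots,\Delta_lW),\qquad t\in(t_l,t_{l+1}],\quad 0\le l<\ell .
\end{equation}
Here $0=t_0<\dots<t_\ell=T$, $\Delta_lW=W_{t_l}-W_{t_{l-1}}$, and the $a_l$ are Borel functions with finitely many values, all in $\Gamma$. Step controls are dense in $\Uc$. This is standard for $\Gamma=\R^m$. In general, moving each value to a nearest point of $\Gamma$ at most doubles the distance to a given $\Gamma$-valued process.

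\begin{theorem}\label{th:value}
Let \emph{(A1)} and \emph{(A2)} hold. Then $J_i(v;\phi)\ge\Psi^*$ for every $v\in\Uc$ and every deterministic $\phi\in\mathbb H$.
\end{theorem}

The proof is given in Appendix \ref{app:value}.

\section{Main result}\label{sec:main}

A \emph{coalition} is a nonempty set $S\subset\{1,\dots,N\}$. We always write $k=|S|$, $\theta=k/N$ and $\cJ_S=\frac1k\sum_{i\in S}\cJ_i$.

\begin{definition}
For a profile $u$ and $1\le k\le N$, let
\[
\epsilon_k(u)=\sup\big\{\cJ_S(u)-\cJ_S(v):\ |S|=k,\ v\in(\Uc)^N,\ v^j=u^j\text{ for }j\notin S\big\}.
\]
The profile is an $\epsilon$-Nash equilibrium if $\epsilon_1(u)\le\epsilon$. It is a strong $\epsilon$-Nash equilibrium if $\epsilon_k(u)\le\epsilon$ for all $k$.
\end{definition}

\begin{remark}
At a strong $\epsilon$-Nash equilibrium, no coalition can save more than $\epsilon$ for each of its members, even with side payments.
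\end{remark}

Our first theorem gives the upper bounds.

\begin{theorem}\label{th:upper}
Let \emph{(A1)} and \emph{(A2)} hold, let $\Gamma$ be nonempty and closed, and let $\bar u$ be $\delta$-optimal. The following hold for all $N\ge2$ and $1\le k\le N$.
\begin{enumerate}
\item[(i)] With no further assumption,
\[
\epsilon_k(\bar u)\le2(\Psi^*+\delta)\Big(\frac1{\sqrt N}+\frac kN\Big)+\delta .
\]
\item[(ii)] If $\Gamma$ is convex and $\delta=0$, so that $\bar u$ is the profile of \cite{ZL}, then
\begin{equation}\label{convexbound}
\epsilon_k(\bar u)\le\frac{\nu}{2N}\cdot\frac{1+\theta-\theta^2}{\lambda+(1-\theta)^2}.
\end{equation}
In particular, $\bar u$ is a strong $\epsilon$-Nash equilibrium with $\epsilon=5\nu/(8\lambda N)$.
\item[(iii)] If $D=0$ and $\delta\le N^{-2}$, then, with $C$ depending only on $\Psi^*$ and $\lambda$, and with $1/0=\infty$,
\[
\epsilon_k(\bar u)\le C\min\Big\{\frac1{(1-\theta)^2N},\ \frac1{\sqrt N}\Big\}.
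\]
\item[(iv)] If $L=0$, then $\epsilon_k(\bar u)\le2\Psi^*k/N+\delta$.
\end{enumerate}
\end{theorem}

The rates announced in the introduction follow by taking $\delta=N^{-2}$ in (i), (iii) and (iv). The second theorem shows that the order in (i) and the bound in (ii) cannot be improved. We do not claim that (iii) and (iv) are optimal in their dependence on $k$.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(i)] There are data satisfying \emph{(A1)} and \emph{(A2)}, with $n=m=3$ and $\Gamma=\{0,1\}\times[a,\infty)^2$ for some $a\ge0$, and constants $c,N_0>0$, such that
\[
\epsilon_k(u)\ge c\Big(\frac1{\sqrt N}+\frac kN\Big)
\]
for all $N\ge N_0$, all $1\le k\le N$ and every decentralized profile $u$, symmetric or not.
\item[(ii)] For each $\lambda>0$, there are data satisfying \emph{(A1)}, \emph{(A2)} and \eqref{lambda}, with $n=m=1$, $\Gamma=\R$ and $\nu>0$, for which \eqref{convexbound} is an equality for all $N$ and $k$. For these data, every profile $u\in(\Uc)^N$ satisfies
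\[
\max_{1\le k\le N}\epsilon_k(u)\ge\frac{\nu}{72(1+\lambda)N}.
\]
\end{enumerate}
\end{theorem}

The proofs rest on four lemmas. For a family $(Y^j)_{j\le N}$, put
\[
Y^S=\frac1k\sum_{i\in S}Y^i,\qquad Y^{o}=\frac1N\sum_{j\notin S}Y^j,\qquad\text{so that}\quad Y^{(N)}=\theta Y^S+Y^o .
\]
The coefficient $\theta(2-\theta)$ below also governs the deterministic displacements of the mean in \cite{C1,C2}. Here the displacement is random.

\begin{lemma}\label{le:identity}
Let $u$ be a profile and $\phi\in L^2(\Omega;\mathbb H)$. Put $Y^j=X^j(u^j)-\phi$ and $\bar J=\frac1k\sum_{i\in S}J_i(u^i;\phi)$. Then
\begin{equation}\label{identity}
\cJ_S(u)=\bar J-\frac{\theta(2-\theta)}2\|Y^S\|^2-(1-\theta)\langle Y^S,Y^o\rangle+\frac12\|Y^o\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{root}
\sqrt{\cJ_S(u)}\ge(1-\theta)\sqrt{\bar J}-\|Y^o\|/\sqrt2 .
\end{equation}
\end{lemma}

\begin{proof}
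By \eqref{reduced}, $\cJ_i(u)=J_i(u^i;\phi)-\langle Y^i,Y^{(N)}\rangle+\frac12\|Y^{(N)}\|^2$. Averaging over $S$ and inserting $Y^{(N)}=\theta Y^S+Y^o$ gives \eqref{identity}. Since $\|Y^S\|^2\le\frac1k\sum_{i\in S}\|Y^i\|^2\le2\bar J$, it follows that
\[
\cJ_S(u)\ge(1-\theta)^2\bar J-(1-\theta)\sqrt{2\bar J}\,\|Y^o\|+\tfrac12\|Y^o\|^2 .
\]
The right side is the square of the right side of \eqref{root}.
\end{proof}

\begin{lemma}\label{le:gain}
Let $\bar u$ be $\delta$-optimal, and let $v$ be a profile that agrees with $\bar u$ outside $S$. Put $h^i=X^i(v^i)-X^i(\bar u^i)$ and $w=\theta(2-\theta)e^S+(1-\theta)e^o$. Then
\begin{equation}\label{gain}
\cJ_S(\bar u)-\cJ_S(v)=\langle w,h^S\rangle+\frac{\theta(2-\theta)}2\|h^S\|^2-\frac1k\sum_{i\in S}\big[J_i(v^i;\bar\phi)-J_i(\bar u^i;\bar\phi)\big],
\end{equation}
and $\|w\|^2=(1+\theta-\theta^2)\nu/N$.
\end{lemma}

\begin{proof}
Apply \eqref{identity} with $\phi=\bar\phi$ to both profiles. In both cases $Y^o=e^o$, while $Y^S$ changes from $e^S$ to $e^S+h^S$. Subtraction gives \eqref{gain}.

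The vectors $e^S$ and $e^o$ are orthogonal, with squared norms $\nu/(\theta N)$ and $(1-\theta)\nu/N$. The formula for $\|w\|^2$ follows from $\theta(2-\theta)^2+(1-\theta)^3=1+\theta-\theta^2$.
\end{proof}

\begin{lemma}\label{le:growth}
Let $\bar u$ be $\delta$-optimal, $v\in\Uc$ and $h=X^i(v)-X^i(\bar u^i)$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is convex and $\delta=0$, then $J_i(v;\bar\phi)-J_i(\bar u^i;\bar\phi)\ge\frac{1+\lambda}2\|h\|^2$.
\item[(b)] If $D=0$, then $J_i(v;\bar\phi)-J_i(\bar u^i;\bar\phi)\ge\frac{1-\tau}2\|h\|^2-\delta/\tau$ for every $\tau\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Theorem \ref{th:value}, $\bar u^i$ minimizes the quadratic functional $J_i(\cdot;\bar\phi)$ over the convex set $\Uc$. Hence the first-order term in the direction $v-\bar u^i$ is nonnegative. The second-order term is $\frac12\|h\|^2+\frac12\|v-\bar u^i\|_R^2$, and \eqref{lambda} gives the claim.

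(b) We use the chattering construction of relaxed control theory (see \cite{ENJ}). Let
\[
E_l=\bigcup_{r=0}^{l-1}\Big[\frac{rT}l,\frac{(r+\tau)T}l\Big),\qquad v^{l}=\one_{E_l}v+\one_{E_l^c}\bar u^i\in\Uc,\qquad \tilde v=\tau v+(1-\tau)\bar u^i .
\]
As $l\to\infty$, $\one_{E_l}\to\tau$ weakly-$*$ in $L^\infty(0,T)$. Therefore $\|v^l\|_R^2\to\tau\|v\|_R^2+(1-\tau)\|\bar u^i\|_R^2$.

Since $D=0$, replacing $\tilde v$ by $v^l$ in \eqref{aux} changes $\xi_t$ and $\Xi_t$ by time integrals of $(\one_{E_l}-\tau)(v-\bar u^i)$ against bounded deterministic kernels. For each $t$ these integrals tend to zero almost surely. They are dominated by a multiple of $\int_0^T|v_s-\bar u^i_s|\dd s\in L^2(\Omega)$. Hence $X^i(v^l)\to X^i(\tilde v)$ in $L^2(\Omega;\mathbb H)$. Theorem \ref{th:value} now gives
\[
J_i(\bar u^i;\bar\phi)-\delta\le\Psi^*\le\lim_{l\to\infty}J_i(v^l;\bar\phi)=\tau J_i(v;\bar\phi)+(1-\tau)J_i(\bar u^i;\bar\phi)-\frac{\tau(1-\tau)}2\|h\|^2 .
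\]
Rearrange and divide by $\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:upper}}]
Let $v$ be a profile that agrees with $\bar u$ outside $S$.

(i) Apply \eqref{root} to $v$ with $\phi=\bar\phi$. Theorem \ref{th:value} gives $\bar J\ge\Psi^*$, and \eqref{basic} gives $\|e^o\|^2\le2(\Psi^*+\delta)/N$. Since $(r-s)_+^2\ge r^2-2rs$ for $r,s\ge0$, we get
\[
\cJ_S(v)\ge\Big((1-\theta)\sqrt{\Psi^*}-\sqrt{(\Psi^*+\delta)/N}\Big)_+^2\ge(1-2\theta)\Psi^*-\frac{2(\Psi^*+\delta)}{\sqrt N}.
\]
Subtract this from $\cJ_S(\bar u)\le\Psi^*+\delta$.

(ii) Insert Lemma \ref{le:growth}(a) in \eqref{gain}, and use $\frac1k\sum_{i\in S}\|h^i\|^2\ge\|h^S\|^2$. This gives
\[
\cJ_S(\bar u)-\cJ_S(v)\le\langle w,h^S\rangle-\frac{\lambda+(1-\theta)^2}2\|h^S\|^2\le\frac{\|w\|^2}{2(\lambda+(1-\theta)^2)},
\]
which is \eqref{convexbound}. The last assertion follows from $1+\theta-\theta^2\le5/4$.

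(iii) We may assume $\cJ_S(v)\le\cJ_S(\bar u)$. Then $\frac1k\sum_{i\in S}\|v^i\|_R^2$ and $\|\bar u^i\|_R^2$ are both at most $2(\Psi^*+1)$. By \eqref{lambda}, $\|h^S\|^2\le8(\Psi^*+1)/\lambda$. Lemma \ref{le:growth}(b) with $\tau=1/N$, inserted in \eqref{gain}, gives
\[
\cJ_S(\bar u)-\cJ_S(v)\le\frac1N+\frac{\|h^S\|^2}{2N}+\Big[\langle w,h^S\rangle-\frac{(1-\theta)^2}2\|h^S\|^2\Big].
\]
The bracket is at most $\|w\|^2/(2(1-\theta)^2)$, and also at most $\|w\|\|h^S\|$. Since $\|w\|^2\le5(\Psi^*+1)/(2N)$, the claim follows.

(iv) For $k=N$, use \eqref{basic} and $\cJ_S\ge0$. For $k<N$, take the random target $\phi=\frac1{N-k}\sum_{j\notin S}X^j(\bar u^j)$, for which $Y^o=0$.

Let $i\in S$, and suppose first that $v^i$ is a step control. Freezing the paths $(W^j)_{j\ne i}$ turns $v^i$ into a control in $\Ud$, turns $\xi$ into the forward state of that control, and makes $\phi$ deterministic. As $L=0$, the process $\eta$ does not enter $J_i$. Fubini's theorem and \eqref{variance} therefore give $J_i(v^i;\phi)\ge\Psi^*$. By density this holds for all $v^i\in\Uc$. Now \eqref{root} yields $\cJ_S(v)\ge(1-\theta)^2\Psi^*$, and \eqref{basic} completes the proof.
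\end{proof}

We turn to the model for Theorem \ref{th:lower}(i). Let $T=5$ and $I_l=(l-1,l]$. Put
\[
\kappa=\tfrac1{18},\qquad \rho=\kappa^{-1}-1,\qquad \gamma=\kappa\sqrt{2/\pi},\qquad a=\mu/\rho,
\]
where $\mu\ge0$ is the constant defined by \eqref{mu} in Appendix \ref{app:example}. A control $v=(v_0,v_1,v_2)$ takes values in $\Gamma=\{0,1\}\times[a,\infty)^2$. Under this control, agent $i$ has the state
\[
\dd x^i_t=\one_{I_5}\begin{pmatrix}0\\ v_{1,t}-a\\ v_{2,t}-a\end{pmatrix}\dd t+\begin{pmatrix}\one_{I_1}\\ \one_{I_4}(1-v_{0,t})\\ -\one_{I_4}(1-v_{0,t})\end{pmatrix}\dd W^i_t,\qquad x^i_0=0,\qquad y^i_t=\E[\Phi x^i_T\mid\cF_t],
\]
where $\Phi=(1,-1,-1)^{\top}(1,-1,-1)$. The weights are
\[
Q=0,\qquad L=\one_{I_2}\operatorname{diag}(1,0,0),\qquad G=I,\qquad R=\operatorname{diag}(2-\kappa,\rho,\rho).
\]
Thus an agent receives a shock on $I_1$ and pays for its backward state on $I_2$. It may switch its noise off on $I_4$, and it corrects its position on $I_5$. Write
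\[
Z=W^i_1+2\mu,\qquad \zeta=\int_{I_4}(1-v_{0,t})\dd W^i_t,\qquad s_l=\int_{I_5}(v_{l,t}-a)\dd t\ge0\quad(l=1,2),\qquad s=s_1+s_2 .
\]
We omit the components of $X^i$ that vanish identically, and use the target $\phi^*=(-2\mu,0,\mu,\mu)$. Then
\begin{equation}\label{Y}
Y^i(v):=X^i(v)-\phi^*=\Big(\big(Z-\E[s\mid\cF_t]\big)_{t\in I_2},\ W^i_1,\ \zeta+s_1-\mu,\ -\zeta+s_2-\mu\Big).
\end{equation}
Abbreviate $J_i(v)=J_i(v;\phi^*)$ and $\mathbf n=(0,0,1,1)$. Let $m_0$ be the median of $|W^i_{7/2}-W^i_3|$, and define
\[
\varsigma^i=\one_{\{W^i_1+2\mu>\gamma\}}\operatorname{sgn}\big(|W^i_{7/2}-W^i_3|-m_0\big),\qquad \mathcal H^i=\sigma\big(W^i_3-W^i_2;\ W^j,\ j\ne i\big).
\]

\begin{lemma}\label{le:example}
In this model there are constants $J^*\ge0$ and $\beta,c_1,\Delta_0>0$, independent of $N$ and $i$, with the following properties.
\begin{enumerate}
\item[(a)] Every $v\in\Uc$ satisfies $J_i(v)-J^*\ge2|\E Y^i(v)|^2$.
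\item[(b)] If $v\in\Ud$ and $J_i(v)\le J^*+\Delta_0$, then $\E[\varsigma^is]\ge c_1$.
\item[(c)] Let $\chi$ be measurable with respect to both $\mathcal H^i$ and $\cF_{7/2}$, with $|\chi|\le1$ and $\E[\chi\mid\cF_2]=0$. Then some $v\in\Uc$ satisfies $J_i(v)=J^*$ and $\E[Y^i(v)\mid\mathcal H^i]=\beta\chi\mathbf n$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix \ref{app:example}. Part (c) is the source of the slow rate: an agent can shift its conditional mean by an amount of order one, following an outside signal, at no cost.

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
(i) Let $u$ be decentralized and $N\ge8$. Put $Y^j=Y^j(u^j)$ and $\Delta_j=J_j(u^j)-J^*\ge0$. Let $S$ consist of $k$ agents with the largest $\Delta_j$, and let $\Delta$ be the average of $\Delta_j$ over $S$. Then $\Delta_j\le\Delta$ for $j\notin S$.

The $Y^j$ are independent. They satisfy $\|Y^j\|^2\le2(J^*+\Delta_j)$ and, by Lemma \ref{le:example}(a), $|\E Y^j|^2\le\Delta_j/2$. Hence
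\[
\|Y^S\|^2\le\frac\Delta2+\frac{2(J^*+\Delta)}k,\qquad \langle Y^S,Y^o\rangle\le|\E Y^S|\,|\E Y^o|\le(1-\theta)\frac\Delta2 .
\]
Since $\theta(2-\theta)/2\le\theta$ and $\theta+(1-\theta)^2\le1$, identity \eqref{identity} gives
\begin{equation}\label{before}
\cJ_S(u)-\tfrac12\|Y^o\|^2\ge J^*+\frac\Delta2-\frac{2(J^*+\Delta)}N\ge J^*+\frac\Delta4-\frac{2J^*}N .
\end{equation}

Fix $i_0\in S$ and put $\varsigma^0=\operatorname{sgn}(W^{i_0}_3-W^{i_0}_2)$. The $\sigma$-field $\mathcal H=\sigma(\varsigma^0;\,W^j,\,j\notin S)$ is contained in $\mathcal H^i$ for every $i\in S$, and $Y^o$ is $\mathcal H$-measurable. Let all members of $S$ use the controls of Lemma \ref{le:example}(c), with a common $\mathcal H$-measurable signal $\chi$. Call the resulting profile $v$.

Given $\mathcal H$, the new value of $Y^S$ has conditional mean $\beta\chi\mathbf n$, so its squared norm is at least $2\beta^2\E\chi^2$. Let $s^j$ be the variable $s$ associated with $u^j$. By \eqref{Y}, the inner product in $\mathbb H$ of $\mathbf n$ and $Y^j$ is $s^j-2\mu$. Since $\E\chi=0$, identity \eqref{identity} gives
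\begin{equation}\label{after}
\cJ_S(v)-\tfrac12\|Y^o\|^2\le J^*-\theta\beta^2\E\chi^2-\frac{(1-\theta)\beta}N\sum_{j\notin S}\E[\chi s^j].
\end{equation}

If $\Delta>\Delta_0$, take $\chi=0$. Then \eqref{before} and \eqref{after} give $\epsilon_k(u)\ge\Delta_0/4-2J^*/N$, which proves the claim for large $N$.

If $\Delta\le\Delta_0$, take
\[
\chi=\frac12\varsigma^0+\frac12\sin\Big(\frac1{\sqrt N}\sum_{j\notin S}\varsigma^j\Big).
\]
The variables $\varsigma^0$ and $\varsigma^j$, $j\notin S$, are independent and symmetric, both unconditionally and given $\cF_2$. So $\chi$ satisfies the hypotheses of Lemma \ref{le:example}(c), and $\E\chi^2\ge1/4$. Since $\varsigma^j\in\{-1,0,1\}$, the addition formula for the sine gives $\E[\chi\mid\cF^j_T]=\alpha\varsigma^j$ for $j\notin S$, where
\[
\alpha=\frac12\sin\frac1{\sqrt N}\,\Big(\E\cos\frac{\varsigma^1}{\sqrt N}\Big)^{N-k-1}\ge\frac1{4\sqrt N}\Big(1-\frac1{2N}\Big)^N\ge\frac1{8\sqrt N}.
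\]
Lemma \ref{le:example}(b) applies to every $j\notin S$, so $\E[\chi s^j]\ge c_1/(8\sqrt N)$. Therefore
\[
\epsilon_k(u)\ge\frac{\beta^2\theta}4+\frac{(1-\theta)^2\beta c_1}{8\sqrt N}-\frac{2J^*}N .
\]
Treating $\theta\le1/2$ and $\theta>1/2$ separately, we see that this is at least $c(\theta+N^{-1/2})$ for $N\ge N_0$. The constants $c$ and $N_0$ depend on neither $k$ nor $u$.

(ii) Take $T=2$, $\Gamma=\R$, $x=0$, $B=\one_{(1,2]}$, $\sigma=\one_{[0,1]}$, $G=1$ and $R=\lambda$. All other coefficients are zero. Then $X^i(v)$ reduces to $W^i_1+\int_1^2v_t\dd t$, so \eqref{lambda} holds. Completing the square gives
\[
\bar u^i=-\frac{W^i_1}{1+\lambda}\one_{(1,2]},\qquad\bar\phi=0,\qquad e^i=\frac{\lambda W^i_1}{1+\lambda},\qquad\nu=\frac{\lambda^2}{(1+\lambda)^2}.
\]
For square-integrable $\cF_1$-measurable $h$, we have $J_i(\bar u^i+h\one_{(1,2]};0)-J_i(\bar u^i;0)=\frac{1+\lambda}2\|h\|^2$. Let every member of $S$ use $h=w/(\lambda+(1-\theta)^2)$. Then \eqref{gain} equals the right side of \eqref{convexbound}.

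Now let $u$ be any profile, and define $\omega\ge0$ by $\omega^2=2(1+\lambda)\max_k\epsilon_k(u)$. Put
\[
a^i=\E\Big[\int_1^2u^i_t\dd t\,\Big|\,\cF_1\Big],\qquad d^i=W^i_1-W^{(N)}_1+a^i-a^{(N)},\qquad r^i=d^i+\lambda a^i .
\]
Suppose each $i\in S$ adds $h^i\one_{(1,2]}$ to its control, with $h^i$ measurable with respect to $\cF_1$. Since $\sum_{i\in S}\|h^i-\theta h^S\|^2\le\sum_{i\in S}\|h^i\|^2$, formula \eqref{reduced} shows that the increment of $\cJ_S$ is at most
\[
\frac1k\sum_{i\in S}\Big[\langle r^i-\theta d^S,h^i\rangle+\frac{1+\lambda}2\|h^i\|^2\Big].
\]
Minimizing over the $h^i$ gives $\frac1k\sum_{i\in S}\|r^i-\theta d^S\|^2\le\omega^2$ for every $S$. For the full coalition $d^S=0$, so $\frac1N\sum_i\|r^i\|^2\le\omega^2$.

By the triangle inequality, the average of $\|\theta d^S\|^2$ over all coalitions of size $k$ is then at most $4\omega^2$. Since $\sum_id^i=0$, this average equals $\theta(1-\theta)\bar d^{\,2}/(N-1)$, where $\bar d=(\frac1N\sum_i\|d^i\|^2)^{1/2}$. For $k=\lfloor N/2\rfloor$ we have $\theta(1-\theta)\ge2/9$, so $\bar d\le5\omega\sqrt{N-1}$.

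Finally, $e^i-e^{(N)}=d^i-(r^i-r^{(N)})/(1+\lambda)$. Taking root mean squares gives
\[
\sqrt{\nu(N-1)/N}\le\bar d+\omega\le6\omega\sqrt{N-1}.
\]
Hence $\omega^2\ge\nu/(36N)$, as required.
\end{proof}

\appendix

\section{Proof of Theorem \ref{th:value}}\label{app:value}

Freezing the other noises is not enough when $L\neq0$, because it changes the conditional expectation that defines $\eta$. Instead, agent $i$ simulates those noises from its own Brownian motion, shortly before they are needed. Extracting randomness from the driving noise is a known device for comparing strong and weak control problems; see \cite{ET,DPT}. Here we must also make sure that the simulated noise is not revealed too early.

Write $\phi=(\phi^1,\phi^2,\phi^3)$. By continuity of $J_i(\cdot;\phi)$, we may assume that $v$ is a step control \eqref{step}. For $0<h<\min_l(t_l-t_{l-1})$, put
\[
E_h=\bigcup_{l=1}^{\ell}(t_l-h,t_l],\qquad\hat W_t=\int_0^t\one_{E_h^c}\dd W^i,\qquad\beta_l=W^i_{t_l}-W^i_{t_l-h},\qquad\gamma_l=(\Delta_lW^j)_{j\ne i}.
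\]
Choose orthonormal functions $\varphi_{lj}\in L^2(t_l-h,t_l)$, $j\ne i$, that are orthogonal to the constants. Define
\[
\gamma'_l=\Big(\sqrt{t_l-t_{l-1}}\int_{t_l-h}^{t_l}\varphi_{lj}\,\dd W^i\Big)_{j\ne i}.
\]
The Gaussian families $(\hat W,(\beta_l),(\gamma_l))$ and $(\hat W,(\beta_l),(\gamma'_l))$ have the same law. The control $v$ is a function of the first family. Let $v'$ be the same function of the second. Then $v'\in\Ud$.

Let $(\hat\xi,\hat\Xi)$ and $(\hat\xi',\hat\Xi')$ be given by \eqref{aux} for $v$ and $v'$, with $\hat W$ in place of $W^i$. Since the controls are piecewise constant, these pairs are the same function of the respective families. Define
\[
\mathcal G_t=\sigma\big(\hat W_s,\ s\le t;\ \beta_l,\gamma_l,\ t_l\le t\big)\subset\cF_t,
\]
and define $\mathcal G'_t\subset\cF_t$ in the same way with $\gamma_l'$. For each $t$, the triples $(v,\hat\xi,\E[\hat\Xi_t\mid\mathcal G_t])$ and $(v',\hat\xi',\E[\hat\Xi'_t\mid\mathcal G'_t])$ have the same law.

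Let $t\notin E_h$. The increments of $\hat W$ after $t$, together with the pairs $(\beta_l,\gamma'_l)$ for which $t_l>t$, are independent of $\cF_t$. Hence $\E[\hat\Xi'_t\mid\cF_t]=\E[\hat\Xi'_t\mid\mathcal G'_t]$. Equality in law and Jensen's inequality give
\begin{equation}\label{jensen}
\E\big|L_t^{\frac12}\E[\hat\Xi'_t\mid\cF_t]-\phi^2_t\big|^2=\E\big|L_t^{\frac12}\E[\hat\Xi_t\mid\mathcal G_t]-\phi^2_t\big|^2\le\E\big|L_t^{\frac12}\E[\hat\Xi_t\mid\cF_t]-\phi^2_t\big|^2 .
\end{equation}

The controls are bounded uniformly in $h$, and $E_h$ has length $\ell h$. So the integral over $E_h$ of the left side of \eqref{jensen} is at most $C\int_{E_h}(1+|\phi^2_t|^2)\dd t$, which tends to zero with $h$. The terms of the cost that involve $(v,\hat\xi)$ equal those that involve $(v',\hat\xi')$. By It\^o's isometry and Gronwall's inequality, restoring $W^i$ in place of $\hat W$ changes $\hat\xi_t,\hat\Xi_t,\hat\xi'_t,\hat\Xi'_t$ by $O(\sqrt h)$ in $L^2(\Omega)$, uniformly in $t$. Using \eqref{variance}, we conclude that
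\[
\Psi^*\le J_i(v';\phi)\le J_i(v;\phi)+o(1)\qquad\text{as }h\to0 .
\]
This proves the theorem. \hfill$\Box$

\section{Properties of the non-convex example}\label{app:example}

Let $\cN$ be a standard normal variable independent of $W$, defined on an extension of the probability space if necessary. For $p,x\in\R$, put
\[
\psi_p(x)=\frac\kappa2\big[(p-x)_+^2+(p+x)_+^2-x^2\big].
\]
For $p\le0$ we have $\psi_p\le0=\psi_p(0)$, and $\psi_0\equiv0$. For $p>0$, the function $\psi_p$ is even, convex and $C^1$, with $\psi_p''=\kappa\one_{(-p,p)}$ almost everywhere. Define
\[
\Lambda(p)=0\quad(p\le0),\qquad\Lambda(p)=\E\psi_p(\cN)=\kappa\big(\E(p+\cN)_+^2-\tfrac12\big)\quad(p>0).
\]
On $(0,\infty)$ we have $\Lambda'(p)=2\kappa\E(p+\cN)_+$ and $0\le\Lambda''\le2\kappa$. Thus $\Lambda$ is convex, and its slope jumps from $0$ to $\gamma$ at the origin.

Let $\Lambda_1(z)=\min_p\{\Lambda(p)+\frac12(z-p)^2\}$ be the Moreau envelope of $\Lambda$, and let $\mathsf p(z)$ be the minimizer. The envelope of a finite convex function is $C^1$, with derivative $g(z):=z-\mathsf p(z)$ \cite{Mo}. Here
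\begin{equation}\label{cases}
\begin{array}{lll}
\mathsf p(z)=z,&g(z)=0,&\text{if }z\le0,\\
\mathsf p(z)=0,&g(z)=z,&\text{if }0\le z\le\gamma,\\
\mathsf p(z)>0,&g(z)=\Lambda'(\mathsf p(z)),\quad 0\le g'(z)\le2\kappa,\quad&\text{if }z>\gamma .
\end{array}
\end{equation}
Hence $r\mapsto\E g(\cN+r)$ is nonnegative and Lipschitz, with constant at most $\gamma/\sqrt{2\pi}+2\kappa\le3\kappa<1$. We define $\mu\ge0$ as the unique solution of
\begin{equation}\label{mu}
2\mu=\E g(\cN+2\mu).
\end{equation}
In particular $\E g(Z)=2\mu$, and
\begin{equation}\label{taylor}
\E\Lambda_1(Z+r)\le\E\Lambda_1(Z)+2\mu r+\tfrac32\kappa r^2,\qquad r\in\R .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{le:example}}]
(a) Let $v\in\Uc$. Put $\bar s=\E[s\mid\cF_1]$, and let $\vartheta=\int_{I_4}v_{0,t}\dd t$ be the time during which the noise is off. Since $v_0\in\{0,1\}$, we have $\E\zeta^2=1-\E\vartheta$. Therefore
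\[
\tfrac12\|v\|_R^2\ge\big(1-\tfrac\kappa2\big)(1-\E\zeta^2)+\tfrac\rho2\sum_{l=1}^2\big(\E(s_l+a)^2+4a^2\big).
\]
By Jensen's inequality, the first component of \eqref{Y} contributes at least $\frac12\E(Z-\bar s)^2$ to $J_i(v)$. Add the other components, and use $\rho a=\mu$ and $1+\rho=1/\kappa$. For a constant $C_0$ that depends only on $\kappa$ and $\mu$, we obtain
\begin{equation}\label{first}
J_i(v)\ge C_0+\E\Big[\Theta+\frac12(Z-\bar s)^2\Big],\qquad\Theta=\frac\kappa2\zeta^2+\zeta(s_1-s_2)+\frac{s_1^2+s_2^2}{2\kappa}.
\end{equation}
Equality holds if $v_0=0$ outside $I_4$, $v_l=a+s_l\one_{I_5}$ for $l=1,2$, and $\E[s\mid\cF_2]=\bar s$.

Fix $q,r\in\R$. Put $p=\mathsf p(Z+r)$, $\pi_1=p+q-\zeta$ and $\pi_2=p-q+\zeta$. Since $s_l\ge0$, we have $\pi_ls_l\le(\pi_l)_+s_l$. Completing squares then gives
\begin{equation}\label{second}
\Theta\ge ps+q(s_1-s_2)-\psi_p(\zeta-q)+\kappa q\zeta-\frac\kappa2q^2+\frac1{2\kappa}\sum_{l=1}^2\big(s_l-\kappa(\pi_l)_+\big)^2,
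\end{equation}
with equality if $s_l=\kappa(\pi_l)_+$ for $l=1,2$.

The complex exponential martingale gives $\E[\exp(\mathrm i t\zeta+\frac12t^2(1-\vartheta))\mid\cF_1]=1$ for all real $t$. So $\zeta+\sqrt\vartheta\,\cN$ is standard normal and independent of $\cF_1$. On $\{p>0\}$, Jensen's inequality, the evenness of $\psi_p$ and the bound $\psi_p''\le\kappa$ yield
\[
\E[\psi_p(\zeta-q)\mid\cF_1]\le\E\big[\psi_p(\zeta+\sqrt\vartheta\,\cN-q)\mid\cF_1\big]\le\Lambda(p)+\frac\kappa2q^2 .
\]
On $\{p\le0\}$, the left side is at most $0=\Lambda(p)$. Taking expectations in \eqref{second}, we get
\[
\E\Theta\ge\E[p\bar s-\Lambda(p)]+q\E(s_1-s_2)-\kappa q^2 .
\]
By the definition of $\Lambda_1$,
\begin{equation}\label{third}
p\bar s-\Lambda(p)+\tfrac12(Z-\bar s)^2=\tfrac12Z^2-\Lambda_1(Z+r)+r\bar s+\tfrac12\big(g(Z+r)-\bar s\big)^2 .
\end{equation}
Set $J^*=C_0+\E[\frac12Z^2-\Lambda_1(Z)]$. Combining the last two displays with \eqref{taylor} and \eqref{first} gives
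\[
J_i(v)-J^*\ge r(\E s-2\mu)-\tfrac32\kappa r^2+q\E(s_1-s_2)-\kappa q^2 .
\]
Since $\kappa=1/18$, the maximum over $q$ and $r$ is $3(\E s-2\mu)^2+\frac92(\E(s_1-s_2))^2$. On the other hand, \eqref{Y} gives
\[
|\E Y^i(v)|^2=\tfrac32(\E s-2\mu)^2+\tfrac12\big(\E(s_1-s_2)\big)^2 .
\]
This proves (a).

(b) From now on take $q=r=0$, so that $p=\mathsf p(Z)$ and $\{p>0\}=\{Z>\gamma\}$. Let
\[
\Upsilon(p,x,t)=\E\psi_p(x+\sqrt t\,\cN)-\psi_p(x).
\]
This function is continuous. It is strictly positive for $p,t>0$, because $\psi_p$ is then convex and not affine. Keeping the remainders in the argument above, we have
\begin{equation}\label{remainder}
J_i(v)-J^*\ge\frac1{2\kappa}\sum_{l=1}^2\E\big(s_l-\kappa(\pi_l)_+\big)^2+\E\big[\one_{\{p>0\}}\Upsilon(p,\zeta,\vartheta)\big].
\end{equation}

Consider any sequence in $\Ud$ along which $J_i(v)\to J^*$. For $0<\varepsilon<1$, the function $\Upsilon$ has a positive minimum on $[\varepsilon,1/\varepsilon]\times[-1/\varepsilon,1/\varepsilon]\times[\varepsilon,1]$. Also $\E\zeta^2\le1$, and $p$ does not depend on the control. So \eqref{remainder} forces $\one_{\{p>0\}}\vartheta\to0$ in probability. Consequently,
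\[
\E\big[\one_{\{p>0\}}\big(\zeta-(W^i_4-W^i_3)\big)^2\big]=\E[\one_{\{p>0\}}\vartheta]\to0 .
\]
For $p>0$ we have $(p-x)_++(p+x)_+=p+\max(p,|x|)$. Using \eqref{remainder} again,
\[
\one_{\{p>0\}}s\ \longrightarrow\ \one_{\{p>0\}}\kappa\big(p+\max(p,|W^i_4-W^i_3|)\big)\quad\text{in }L^2(\Omega).
\]
For fixed $p>0$, let $\varphi_p(x)=\kappa\big(p+\E\max(p,|x+\cN/\sqrt2|)\big)$. This function is even and strictly convex, hence strictly increasing in $|x|$. Since $\E[\varsigma^i\mid\cF_1]=0$,
\[
\E[\varsigma^is]\ \longrightarrow\ \E\Big[\varsigma^i\big(\varphi_p(W^i_{7/2}-W^i_3)-\varphi_p(m_0)\big)\Big]=:2c_1>0 .
\]
The limit is the same for every such sequence, so (b) holds for some $\Delta_0>0$. Only one Brownian motion is involved, so $c_1$ and $\Delta_0$ do not depend on $N$ or $i$.

(c) Let $\mathcal E=\{0.8\gamma\le Z\le0.9\gamma\}$, and define $\tau\in[0,1]$ by
\[
\sqrt\tau=\min\{Z_+/\gamma,\,1\}+\tfrac1{20}\chi\one_{\mathcal E}.
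\]
On $\mathcal E$ we have $\tau\ge9/16>1/2$, and off $\mathcal E$ the value of $\tau$ is known at time $1$. Since $\chi$ is known at time $7/2$, the time $3+\tau$ is an $\mathbb F$-stopping time. Put $\zeta=W^i_{3+\tau}-W^i_3$, and define $v\in\Uc$ by
\[
v_0=\one_{(3+\tau,4]},\qquad v_1=a+\kappa(p-\zeta)_+\one_{I_5},\qquad v_2=a+\kappa(p+\zeta)_+\one_{I_5}.
\]
Given $\cF_3\vee\mathcal H^i$, the variable $\zeta$ is centered normal with variance $\tau$. Checking the three cases in \eqref{cases}, and using $\kappa\E|\cN|=\gamma$, we find
\begin{equation}\label{conditional}
\E[s_l\mid\cF_3\vee\mathcal H^i]=\frac12g(Z)+\frac\gamma{40}\chi\one_{\mathcal E}\quad(l=1,2),\qquad\E[\psi_p(\zeta)\mid\cF_1]=\Lambda(p).
\end{equation}
As $\E[\chi\mid\cF_2]=0$, it follows that $\E[s\mid\cF_2]=\bar s=g(Z)$. Thus \eqref{first} and \eqref{second} are equalities, and the last term of \eqref{third} vanishes. Hence $J_i(v)=J^*$, which also shows that $J^*\ge0$.

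Finally, $Z$ is independent of $\mathcal H^i$, and $\E Z=\E g(Z)=2\mu$. So \eqref{Y} and \eqref{conditional} give $\E[Y^i(v)\mid\mathcal H^i]=\beta\chi\mathbf n$, with $\beta=\gamma\,\mathbb P(\mathcal E)/40>0$.
\end{proof}

\end{document}
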